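# Pointwise deconvolution with a noise sample: exact rates under local and global smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density is estimated at one point from $n$ noisy observations and an independent noise sample of size $M$. We sharpen the risk bound of Comte and Lacour without adding any assumption. We then find the minimax squared error, up to constants, for all $n$ and all large $M$, in the following setting. The density has Sobolev regularity $\delta>0$ and Hölder regularity $\beta>(\delta-1/2)_+$ at the point. The modulus of the error characteristic function lies between $k_0(1+u^2)^{-\gamma/2}$ and $k_1(1+u^2)^{-\gamma/2}$, with $\gamma\ge 1/2$ and $k_0<1<k_1$. For $\gamma>1$ the rate is
$$n^{-\frac{2\beta}{2\beta+2\gamma+1}}+\Big(\frac{\log M}{M}\Big)^{\beta/\gamma}+M^{-\frac{\beta}{\beta+(\gamma-\delta)_+}}.$$
For $\gamma>1$ and errors with a moment of order $1/2$, a data-driven estimator attains it up to logarithmic factors.

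**Résumé. Déconvolution ponctuelle avec un échantillon de bruit.** Nous affinons la borne de risque de Comte et Lacour. Sous les hypothèses ci-dessus, nous obtenons la vitesse minimax en fonction des deux tailles d'échantillon. Pour $\gamma>1$ et sous une condition de moment, un estimateur adaptatif l'atteint à des facteurs logarithmiques près.

## 1. Introduction

Suppose that we observe
$$Y_j=X_j+\varepsilon_j,\quad j=1,\dots,n,\qquad\text{and}\qquad \varepsilon_{-1},\dots,\varepsilon_{-M}.\tag{1}$$
The $X_j$ have density $f$, the $\varepsilon_j$ have density $f_\varepsilon$, and all these variables are independent. Both densities are unknown. The target is the value $f(x)$ at a given point.

For known $f_\varepsilon$, pointwise minimax and adaptive rates are found in Fan [8] and in Butucea and Comte [2]. In Model (1), the integrated risk is studied by Neumann [15] and Johannes [11], with adaptive versions in [5, 13].

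Two pointwise results are closest to ours. Let $\gamma$ be the order of decay of the error characteristic function.

- Comte and Lacour [4] bound the mean squared error of the plug-in estimator. On a Sobolev ball of order $\delta>1/2$, the noise sample contributes $M^{-\min(1,(2\delta-1)/(2\gamma))}$, with an additional logarithm if $\delta=\gamma+1/2$. They leave the selection of the cutoff open.
- Dattner, Reiß and Trabs [6, Proposition 2.6] assume local Hölder regularity $\beta$ and a condition on the derivative of the characteristic function. They obtain, in probability, the contribution $M^{-2\beta/(2\beta+2\gamma+1)}$. Their lower bounds concern distribution functions and quantiles. They remark that global Sobolev regularity would improve their rates.

Recently, Johannes and Siebel [12] gave upper bounds and a data-driven cutoff for linear functionals in the multiplicative model, under global smoothness conditions.

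This paper first replaces the general inequality of [4] by a stronger one. The proof in [4] applies Neumann's moment bound at each frequency separately. We use a martingale expansion instead, which keeps the cancellation between frequencies. We then combine the local and global smoothness assumptions and prove matching upper and lower bounds when $\delta+\gamma>1/2$, $\beta>\delta-\min(\gamma,1/2)$ and $k_0<1<k_1$. Finally, for $\gamma>1$ and under a moment condition, we construct an estimator that uses none of the class parameters.

**Notations.** We write $t^*(u)=\int e^{-iuy}t(y)dy$, $\varphi=f_\varepsilon^*$, $f_Y=f*f_\varepsilon$, $\langle u\rangle=(1+u^2)^{1/2}$ and $\|t\|_{H^\delta}^2=\int|t^*|^2\langle u\rangle^{2\delta}du$. For a random variable, $\|Z\|_{\mathbb P}=(\mathbb E|Z|^2)^{1/2}$. The constants implied by $\lesssim$ and $\asymp$ depend only on the parameters of the classes and of the procedure.

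## 2. Estimation procedure

We assume throughout:

**(A1)** $\varphi$ does not vanish.

Let $\hat f_Y^*$ and $\hat\varphi$ be the empirical characteristic functions of the two samples. As in [15, 4], put $1/\tilde\varphi=\mathbf 1_{\{|\hat\varphi|\ge M^{-1/2}\}}/\hat\varphi$. Let $K^*:\mathbb R\to[0,1]$ be even and zero outside $[-1,1]$. Define
$$\hat f_m(x)=\frac1{2\pi}\int e^{ixu}K^*\Big(\frac um\Big)\frac{\hat f_Y^*(u)}{\tilde\varphi(u)}du,\qquad f_m(x)=\frac1{2\pi}\int e^{ixu}K^*\Big(\frac um\Big)f^*(u)du.\tag{2}$$
The choice $K^*=\mathbf 1_{[-1,1]}$ gives the estimator of [4], with $m$ in place of $\pi m$. Proposition 3.1 allows this choice. In all other results, $K^*$ is infinitely differentiable and equal to $1$ on $[-1/2,1/2]$.

The data-driven estimator applies soft thresholding [7] to the increments
$$\hat b_0=\hat f_1(x),\qquad \hat b_j=\hat f_{2^j}(x)-\hat f_{2^{j-1}}(x)\quad(j\ge1).$$
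They involve the frequencies in $\mathcal D_0=[-1,1]$ and $\mathcal D_j=\{2^{j-2}\le|u|\le2^j\}$. Fix $\kappa>0$ and let $\eta_M=(\kappa\log M/M)^{1/2}$. In the spirit of [6, 13], we keep only the levels where $\hat\varphi$ is reliable:
$$\hat J=\Big\{j\ge0:\ 4^j\le n\wedge M,\ \min_{|u|\le2^{j+1}}|\hat\varphi(u)|\ge\eta_M\Big\}.$$
For $j\in\hat J$, set
$$\hat\omega_j=\int_{|u|\le2^{j+1}}|\hat\varphi|,\qquad\hat\Delta_j=\int_{|u|\le2^j}|\hat\varphi|^{-2},\qquad\hat Q_j=\int_{\mathcal D_j}\frac{|\hat f_Y^*|^2}{|\hat\varphi|^4}.$$
The estimator is
$$\check f(x)=\sum_{j\in\hat J}\operatorname{sign}(\hat b_j)\,(|\hat b_j|-\hat t_j)_+,\qquad\hat t_j^{\,2}=\kappa\,\hat\omega_j\log(\hat\Delta_j)\Big(\frac{\hat\Delta_j}n+\frac{\hat Q_j}M\Big).\tag{3}$$

## 3. Study of the pointwise risk

The general bound involves the quantities
$$\Gamma_Y(m)=\min\Big\{\|f_Y^*\|_1\int_{-m}^m|\varphi|^{-2},\ \Big(\int_{-m}^m|\varphi|^{-1}\Big)^2\Big\},$$
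$$\Gamma_f(m)=\iint_{[-m,m]^2}\frac{|f^*(u)f^*(v)|}{|\varphi(u)\varphi(v)|}|\varphi(u-v)|\,du\,dv,\qquad\rho_M(u)=e^{-M|\varphi(u)|^2/64}+\frac{|\varphi(u)|+|\varphi(2u)|}{1+M|\varphi(u)|^2}.$$

**Proposition 3.1.** *Under (A1), there is a numerical constant $C$ such that, for all $m>0$ and $n,M\ge1$,*
$$\mathbb E(\hat f_m(x)-f(x))^2\le2(f_m(x)-f(x))^2+C\frac{\Gamma_Y(m)}n+C\frac{\Gamma_f(m)}M+C\Big(\int_{-m}^m|f^*|\rho_M\Big)^2.$$

Since $|\varphi|\le1$ and $\rho_M\le C/(\sqrt M|\varphi|)$, the last two terms are at most a constant times
$$\frac1M\Big(\int_{-m}^m\frac{|f^*|}{|\varphi|}\Big)^2,\tag{4}$$
which is the corresponding term in [4]. Thus Proposition 3.1 implies the bound of [4] and all its rates, including the supersmooth ones. When $\varphi$ is integrable, $\Gamma_f(m)\le\|\varphi\|_1\int_{-m}^m|f^*/\varphi|^2$, so an $L^1$ norm has become an $L^2$ norm.

We now consider ordinary smooth errors, with $\gamma,k_0,k_1>0$:

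**(A2)** $k_0\langle u\rangle^{-\gamma}\le|\varphi(u)|\le k_1\langle u\rangle^{-\gamma}$ for all $u$.

For $\beta,l,L>0$ and $\delta\ge0$, let $\mathcal F(\beta,\delta)$ be the set of densities such that, for some polynomial $P$ of degree less than $\beta$,
$$\|f\|_{H^\delta}^2\le l\qquad\text{and}\qquad|f(x+y)-P(y)|\le L|y|^\beta\quad\text{for }|y|\le1.\tag{5}$$
By Sobolev embedding, the first condition implies one of the second type when $\beta<\delta-1/2$. Our interest is in $\beta>\delta-1/2$.

Let $\mathcal P(\beta,\delta,\gamma)$ be the set of pairs $(f,f_\varepsilon)$ satisfying (5) and (A2). Put $\bar\gamma=\max(\gamma,(1+\gamma)/2)$. Put $\ell_M=\log M$ if $\gamma=1$ and $\delta\le1$, and $\ell_M=1$ otherwise. Define
$$\psi_{n,M}=n^{-\frac{2\beta}{2\beta+2\gamma+1}}+\Big(\frac{\log M}M\Big)^{\beta/\gamma}+\Big(\frac{\ell_M}M\Big)^{\frac\beta{\beta+(\bar\gamma-\delta)_+}}.$$

**Theorem 3.2.** *The following hold for all $n\ge1$ and all $M\ge M_0$, where $M_0$ does not depend on $n$.*

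*(i) Suppose $\delta+\gamma>1/2$. For a small enough constant $c_0>0$, let*
$$m_0=\min\Big\{n^{\frac1{2\beta+2\gamma+1}},\ c_0\Big(\frac M{\log M}\Big)^{\frac1{2\gamma}},\ \Big(\frac M{\ell_M}\Big)^{\frac1{2\beta+2(\bar\gamma-\delta)_+}}\Big\}.$$
*Then $\sup_{\mathcal P(\beta,\delta,\gamma)}\mathbb E(\hat f_{m_0}(x)-f(x))^2\lesssim\psi_{n,M}$.*

*(ii) Suppose $\beta>\delta-\min(\gamma,1/2)$ and $k_0<1<k_1$. Then every estimator $T$ satisfies $\sup_{\mathcal P(\beta,\delta,\gamma)}\mathbb E(T-f(x))^2\gtrsim\psi_{n,M}$.*

The condition on $k_0,k_1$ is mild, since $\varphi(0)=1$ forces $k_0\le1\le k_1$. Without any local assumption, Proposition 3.1 also removes the logarithm that [4] has at $\delta=\gamma+1/2$.

**Corollary 3.3.** *Assume (A2), and let $f$ be continuous with $\|f\|^2_{H^\delta}\le l$ and $\delta>1/2$. For $m=\min(n^{1/(2\delta+2\gamma)},M^{1/(2\gamma)})$,*
$$\mathbb E(\hat f_m(x)-f(x))^2\lesssim n^{-\frac{2\delta-1}{2\delta+2\gamma}}+M^{-\min(1,\frac{2\delta-1}{2\gamma})}.$$

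For adaptation, let $\mathcal P_\Lambda(\beta,\delta,\gamma)$ be the subclass on which $\mathbb E|\varepsilon_1|^{1/2}\le\Lambda$. Theorem 3.2(ii) remains true on this subclass when $\Lambda$ is large enough.

**Theorem 3.4.** *Let $\gamma>1$.*

*(i) There is a numerical constant $\kappa_0$ such that, for fixed $\kappa\ge\kappa_0$ and $n\wedge M$ large enough,*
$$\sup_{\mathcal P_\Lambda(\beta,\delta,\gamma)}\mathbb E(\check f(x)-f(x))^2\lesssim\Big(\frac{\log n}n\Big)^{\frac{2\beta}{2\beta+2\gamma+1}}+\Big(\frac{\log M}M\Big)^{\beta/\gamma}+r_M,$$
*where*
$$r_M=\begin{cases}(\log M/M)^{\beta/(\beta+\gamma-\delta)}&\text{if }\delta<\gamma,\\(\log M)^2/M&\text{if }\delta=\gamma,\\1/M&\text{if }\delta>\gamma.\end{cases}$$

*(ii) Suppose that $\delta<\min(\beta,\gamma)$, that $k_0<1<k_1$, and that $\Lambda$ is large enough. Let $\alpha=\beta/(\beta+\gamma-\delta)$, and fix $\alpha'>\alpha$ and $\beta'>\beta$. For large $M$ and every $n$, an estimator whose maximal risk on $\mathcal P_\Lambda(\beta',\delta,\gamma)$ is at most $M^{-\alpha'}$ has maximal risk $\gtrsim(\log M/M)^\alpha$ on $\mathcal P_\Lambda(\beta,\delta,\gamma)$.*

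| Regime | Minimax | Data-driven ($\delta\ne\gamma$) |
|---|---|---|
| $\beta\le\min(\delta,\gamma)$ | $(\log M/M)^{\beta/\gamma}$ | $(\log M/M)^{\beta/\gamma}$ |
| $\delta<\min(\beta,\gamma)$ | $M^{-\beta/(\beta+\gamma-\delta)}$ | $(\log M/M)^{\beta/(\beta+\gamma-\delta)}$ |
| $\gamma\le\delta$ and $\gamma<\beta$ | $1/M$ | $1/M$ |

*Table 1. Contribution of the noise sample for $\gamma>1$ and $\beta>\delta-1/2$, under the assumptions of Theorems 3.2 and 3.4.*

In the first row, the logarithm is unavoidable even when all parameters are known. In the second row, roughness of $f$ away from $x$ slows down estimation at $x$. The logarithm paid there for adaptation is necessary, by Theorem 3.4(ii). The factor $\log n$ is the usual price of pointwise adaptation [2].

Suppose $1/2<\delta<\gamma+1/2$ and $\beta>\delta-1/2$. Then the exponent of $M$ in $\psi_{n,M}$ is strictly better than those of [4] and [6]. It is also strictly better than $\beta/(\beta+\gamma+1/2-\delta)$, which one would get by combining (4) with the local bias bound. For instance, take Laplace errors ($\gamma=2$), $\delta=1$ and $\beta=2$. These three bounds are $M^{-1/4}$, $M^{-4/9}$ and $M^{-4/7}$, whereas the minimax order on the class is $M^{-2/3}$. The known-error rate $n^{-4/9}$ is therefore attainable on this class if and only if $M\gtrsim n^{2/3}$.

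Some cases are not settled here. We do not claim that Corollary 3.3 is optimal, nor that $r_M$ is optimal at $\delta=\gamma$. For $\gamma<1/2$, the lower bound omits the range $\delta-1/2<\beta\le\delta-\gamma$.

## 4. Proof of Proposition 3.1

In this section all constants are numerical. We use two classical inequalities.

- *Hoeffding [10].* Let $T_i$ be the centred partial sums of $M$ independent variables with values in $[-1,1]$. Then $\mathbb P(\max_iT_i\ge z)\le e^{-z^2/(2M)}$.
- *Freedman [9].* Consider a real martingale started at $0$, with increments bounded by $b$ and conditional variances summing to at most $v$. Its final value exceeds $2\sqrt{tv}+4tb$ with probability at most $e^{-t}$.

Define
$$\zeta_j(u)=\frac{e^{-iu\varepsilon_{-j}}-\varphi(u)}{M\varphi(u)},\qquad S_j=1+\zeta_1+\dots+\zeta_j,\qquad I_j=\mathbf 1_{\{\max_{i\le j}|S_i-1|\le1/2\}}.$$
Then $S_0=1$ and $S_M=\hat\varphi/\varphi$. Hoeffding's inequality for the real and imaginary parts gives
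$$\mathbb P\Big(\max_{i\le M}|\varphi(u)|\,|S_i(u)-1|>z\Big)\le4e^{-Mz^2/4}.\tag{6}$$
Let $U=\{u:M|\varphi(u)|^2\ge64\}$. We stop the process $1/S_j$ separately at each frequency:
$$W(u)=\mathbf 1_U(u)\sum_{j=1}^MI_{j-1}(u)\Big(\frac1{S_j(u)}-\frac1{S_{j-1}(u)}\Big).$$
On $U$ we have $|\zeta_j|\le2/(M|\varphi|)\le1/32$. Hence $I_{j-1}=1$ implies $|S_{j-1}|\ge1/2$ and $|S_j|\ge1/4$. The sum telescopes, so $|W|\le5$. If $u\in U$ and $I_M(u)=1$, then $|\hat\varphi(u)|\ge|\varphi(u)|/2\ge M^{-1/2}$, and therefore
$$W(u)=\varphi(u)/\tilde\varphi(u)-1.\tag{7}$$

**Lemma 4.1.** *(a) For every $u$, $\|\varphi(u)/\tilde\varphi(u)-1-W(u)\|_{\mathbb P}\le Ce^{-M|\varphi(u)|^2/64}$.*

*(b) For a deterministic integrable function $a$, set*
$$V=\frac1M\iint_{U^2}\frac{|a(u)a(v)|}{|\varphi(u)\varphi(v)|}|\varphi(u-v)|\,du\,dv,\qquad B=\frac1M\int_U|a(u)|\frac{|\varphi(u)|+|\varphi(2u)|}{|\varphi(u)|^2}du.$$
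*Then $\mathbb E|\int aW|^2\le C(V+B^2)$, and for $t\ge1$,*
$$\mathbb P\Big(\Big|\int aW\Big|>C(\sqrt{tV}+tB)\Big)\le4e^{-t}.$$

*Proof.* (a) The variable is bounded by $6+\sqrt M|\varphi|$, which settles the case $u\notin U$. For $u\in U$, by (6) and (7), it vanishes outside an event of probability at most $4e^{-M|\varphi|^2/16}$. Its norm is thus at most $2(6+\sqrt M|\varphi|)e^{-M|\varphi|^2/32}$, which gives (a).

(b) Write $\int aW=\sum_jd_j$, where $d_j=\int_UaI_{j-1}(1/S_j-1/S_{j-1})$. Let $\mathbb E_{j-1}$ denote expectation given $\varepsilon_{-1},\dots,\varepsilon_{-(j-1)}$. We use the three identities
$$\frac1{S_j}-\frac1{S_{j-1}}=-\frac{\zeta_j}{S_{j-1}S_j}=-\frac{\zeta_j}{S_{j-1}^2}+\frac{\zeta_j^2}{S_{j-1}^2S_j}=-\frac{\zeta_j}{S_{j-1}^2}+\frac{\zeta_j^2}{S_{j-1}^3}-\frac{\zeta_j^3}{S_{j-1}^3S_j}.$$
The first gives $|d_j|\le CB$.

In the second, we bound the conditional variance of the integrated linear term by its uncentred second moment. Since $\mathbb Ee^{-i(u-v)\varepsilon_{-j}}=\varphi(u-v)$, this is at most $CV/M$. For the remainder, $|\zeta_j|^2\le M^{-3/2}|\varphi|^{-1}$ on $U$. Hence
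$$\mathbb E_{j-1}|d_j|^2\le C(V+B^2)/M.$$

In the third, the quadratic term involves $\zeta_j^2$ rather than $|\zeta_j|^2$, and its mean is small. On $U$,
$$\mathbb E\zeta_j=0,\qquad\mathbb E\zeta_j^2=\frac{\varphi(2u)-\varphi(u)^2}{M^2\varphi(u)^2},\qquad|\zeta_j|^3\le\frac1{M^2|\varphi|}.$$
Hence $|\mathbb E_{j-1}d_j|\le CB/M$.

So $\sum_jd_j$ differs by at most $CB$ from the martingale $\sum_j(d_j-\mathbb E_{j-1}d_j)$. Its increments are bounded by $CB$, and its conditional variances sum to at most $C(V+B^2)$. The moment bound follows. Freedman's inequality for the real and imaginary parts gives the deviation bound. ∎

To prove the proposition, let $k(u)=(2\pi)^{-1}e^{ixu}K^*(u/m)$ and write
$$\hat f_m(x)-f_m(x)=\int k\,\frac{\hat f_Y^*-f_Y^*}{\tilde\varphi}+\int kf^*W+\int kf^*\Big(\frac\varphi{\tilde\varphi}-1-W\Big).$$
We have $|\varphi/\tilde\varphi|\le1+\sqrt M|\hat\varphi-\varphi|$, so $\|1/\tilde\varphi\|_{\mathbb P}\le2/|\varphi|$. Conditioning on the noise sample shows that the first term has second moment at most
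$$\frac Cn\iint_{[-m,m]^2}\frac{|f_Y^*(u-v)|}{|\varphi(u)\varphi(v)|}du\,dv\le\frac Cn\Gamma_Y(m).$$
The last step uses either $|f_Y^*|\le1$ or $2|\varphi(u)\varphi(v)|^{-1}\le|\varphi(u)|^{-2}+|\varphi(v)|^{-2}$.

For the second term, apply Lemma 4.1(b) with $a=kf^*$. Then $V\le\Gamma_f(m)/M$ and $B\le2\int_{-m}^m|f^*|\rho_M$. By Lemma 4.1(a) and Minkowski's inequality, the third term has norm at most $C\int_{-m}^m|f^*|\rho_M$. Adding the bias completes the proof. ∎

## 5. Proof of Theorem 3.2(i) and Corollary 3.3

For $t\ge1$, let $w(t)=1+\int_1^tu^{-\gamma}du$. Then $t^{1-\gamma}\le w(t)\le t$, and $w(t)/t$ is nonincreasing. The order of $w(t)$ is $1$, $\log(et)$ or $t^{1-\gamma}$, according as $\gamma>1$, $\gamma=1$ or $\gamma<1$. For $m\ge1$, put
$$\Sigma(m)=\sup_{|u|\le m}\langle u\rangle^{2(\gamma-\delta)}w(\langle u\rangle).$$

**Stochastic terms.** Let $s=0$ if $\gamma>1$, and $s=1-\gamma/2$ otherwise. Then
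$$\int\langle u-v\rangle^{-\gamma}\langle v\rangle^{-s}dv\lesssim\langle u\rangle^{-s}w(\langle u\rangle).$$
This is clear for $\gamma>1$. For $\gamma\le1$, the regions $|v|\le|u|/2$ and $|v|\ge2|u|$ contribute $O(\langle u\rangle^{1-\gamma-s})$, because $s<1<s+\gamma$. The remaining region contributes $O(\langle u\rangle^{-s}w(\langle u\rangle))$.

Apply the inequality $2q(u)q(v)\le q(u)^2\langle u\rangle^s\langle v\rangle^{-s}+q(v)^2\langle v\rangle^s\langle u\rangle^{-s}$ to $q=|f^*/\varphi|$. This is Schur's test, and it gives
$$\Gamma_f(m)\lesssim\int_{-m}^m|f^*|^2\langle u\rangle^{2\gamma}w(\langle u\rangle)du\le l\,\Sigma(m).$$
Under (A2), $|\varphi(2u)|\lesssim|\varphi(u)|$, so the second part of $\rho_M$ is $O(M^{-1/2})$. By the Cauchy–Schwarz inequality and $w(t)\ge t^{1-\gamma}$,
$$\Big(\int_{-m}^m|f^*|\Big)^2\le l\,\Sigma(m)\int\langle u\rangle^{-1-\gamma}du\lesssim\Sigma(m).$$
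Also $\|f_Y^*\|_1\lesssim1$, because $\delta+\gamma>1/2$. With $c=k_0^2/64$, Proposition 3.1 yields
$$\mathbb E(\hat f_m(x)-f(x))^2\lesssim(f_m(x)-f(x))^2+\frac{m^{2\gamma+1}}n+\frac{\Sigma(m)}M+\Big(\int_{-m}^m|f^*|e^{-cM\langle u\rangle^{-2\gamma}}du\Big)^2.\tag{8}$$

**Bias.** The kernel $K$ is a Schwartz function with integral $1$, and all its moments of positive order vanish. Hence
$$f_m(x)-f(x)=\int mK(my)\,(f(x+y)-P(y))\,dy.$$
The coefficients of $P$ are bounded, since $\int_{-1}^1|P|\le1+2L$. Use (5) for $|y|\le1$, and $m|K(my)|\lesssim m^{-\beta}|y|^{-\beta-2}$ for $|y|>1$. This gives
$$|f_m(x)-f(x)|\lesssim m^{-\beta}.\tag{9}$$

**Proof of Theorem 3.2(i).** For $|u|\le m_0$ we have $M\langle u\rangle^{-2\gamma}\ge(2c_0^2)^{-\gamma}\log M$. Since $|f^*|\le1$, the last term of (8) is $O(1/M)$ when $c_0$ is small. Moreover $\Sigma(m_0)\lesssim\ell_Mm_0^{2(\bar\gamma-\delta)_+}$. By the definition of $m_0$, every term in (8) is $O(m_0^{-2\beta})$, and $m_0^{-2\beta}\asymp\psi_{n,M}$. ∎

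**Proof of Corollary 3.3.** The Cauchy–Schwarz inequality bounds the squared bias by $Cm^{1-2\delta}$. Since $w(t)\le t$, we have $\Sigma(m)\lesssim1+m^{2\gamma+1-2\delta}$. With $R=M^{1/(2\gamma)}$, the last term of (8) is at most
$$l\int\langle u\rangle^{-2\delta}e^{-2c(R/\langle u\rangle)^{2\gamma}}du\lesssim\int\min(R^{-2\delta},\langle u\rangle^{-2\delta})du\lesssim R^{1-2\delta}.$$
Inserting the value of $m$ gives the result. ∎

## 6. Proof of Theorems 3.2(ii) and 3.4(ii)

We take $x=0$. Note that $\beta>\delta-1/2$ in both statements. For the terms in $M$, we follow Neumann's idea [15] of changing $f$ and $f_\varepsilon$ while keeping $f_Y$ fixed. These bounds are therefore uniform in $n$.

### 6.1. Preliminaries

**Reference errors.** Fix $p\in(0,1/2)$ such that $(1-p)^3/(1+p)\ge k_0$ and $1+p\le k_1$. The function $\langle u\rangle^{-\gamma}$ is the Fourier transform of the Gaussian mixture density
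$$G_0(y)=c_\gamma\int_0^\infty t^{(\gamma-3)/2}e^{-t-y^2/(4t)}dt.$$
Restricting the integral to $[y^2,4]$ shows that $G_0(y)\gtrsim w(1/|y|)$ for $0<|y|\le1$. Define a density $G$ by
$$G^*(u)=\langle u\rangle^{-\gamma}(1-p+pe^{-|u|}).$$
Then $G\ge(1-p)G_0$, and the Cauchy component gives $G\gtrsim\langle y\rangle^{-2}$. Consider separately $|y|\le1/m$, $1/m\le|y|\le1$ and $|y|\ge1$. The properties of $w$ give
$$G(y)\gtrsim w(m)\langle my\rangle^{-2}\qquad(m\ge1).$$

Let $\Psi^*:\mathbb R\to[0,1]$ be smooth, even, not identically zero, and supported in $\{1\le|u|\le2\}$. Write $\Psi_m(y)=m\Psi(my)$. For $|u|\ge1$, the $j$th derivative of $G^*$ is $O(|u|^{-\gamma-j})$. Two integrations by parts therefore give
$$|G*\Psi_m(y)|\lesssim m^{1-\gamma}\langle my\rangle^{-2}\lesssim\frac{m^{1-\gamma}}{w(m)}G(y).\tag{10}$$

**Reference signal.** Let $F(y)=(1-\cos y)/(\pi y^2)$ and
$$f_0(y)=\frac1{2\sigma}\big(F(y/\sigma)+F(y/\sigma+\pi)\big).$$
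This density satisfies $f_0\gtrsim\langle y\rangle^{-2}$, and $f_0^*$ vanishes outside $[-1/\sigma,1/\sigma]$. Its Sobolev norm and the sup norms of its derivatives tend to $0$ as $\sigma\to\infty$. Fix $\sigma\ge2$ so that (5) holds with $l/4$ and $L/2$. For Theorem 3.4(ii), require this for $\beta'$ as well.

Call a real function $h$ *admissible at scale $m\ge1$* if
$$\operatorname{supp}h^*\subset\{m\le|u|\le2m\},\qquad|h(y)|\le c_*m^{-\beta}\langle y\rangle^{-2},\qquad\|h\|_{H^\delta}\le c_*.$$
Recall Bernstein's inequality: a bounded function $t$ with spectrum in $[-R,R]$ satisfies $\|t'\|_\infty\le R\|t\|_\infty$. With $r=\lceil\beta\rceil-1$, it shows that $h$ differs from its Taylor polynomial of degree $r$ at $0$ by at most
$$Cc_*m^{-\beta}\min(|my|^r,|my|^{r+1})\le Cc_*|y|^\beta.$$
Choose $c_*\le\sqrt l/4$ so small that $Cc_*\le L/2$ and $|h|\le f_0/2$. Since $\int h=0$, we then have $f_0+h\in\mathcal F(\beta,\delta)$.

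**Two hypotheses.** Let $P_0,P_1$ be laws of the data with target values $\vartheta_0,\vartheta_1$. Let $R_0,R_1$ be the corresponding risks of an estimator $T$, and let $H=\int(dP_1/dP_0)^2dP_0$. As in Brown and Low [1], the Cauchy–Schwarz inequality gives
$$|\vartheta_1-\vartheta_0|\le\mathbb E_1|T-\vartheta_1|+\mathbb E_1|T-\vartheta_0|\le\sqrt{R_1}+\sqrt{HR_0}.\tag{11}$$
Below, $c>0$ is a sufficiently small constant.

### 6.2. The first term of $\psi_{n,M}$

This is the classical argument [8]. Take $f_\varepsilon=G$, and compare $f_0$ with $f_0+h$, where $h=cm^{-\beta}\Psi(m\,\cdot)$. This function is admissible, because $\|h\|_{H^\delta}\lesssim cm^{\delta-\beta-1/2}$. By (10) and $f_0*G\gtrsim\langle y\rangle^{-2}$,
$$\int\frac{(h*G)^2}{f_0*G}\lesssim m^{-2\beta-2\gamma-1}.$$
For $m=n^{1/(2\beta+2\gamma+1)}$ we get $H\lesssim1$ and $h(0)\asymp m^{-\beta}$. Inequality (11) gives the first term.

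### 6.3. The third term, and the price of adaptation

We place a narrow peak away from $0$. It plays a role similar to that of the point masses in [6].

Let $\Phi$ be a smooth even density supported in $[-1/2,1/2]$, and let $\Phi_m=m\Phi(m\,\cdot)$. Since $\Phi^*>0$ on $[-2,2]$, we have $\Phi*\Psi(0)>0$. Put $q=cm^{-\delta-1/2}$ and $q'=cm^{\delta-1/2-\beta}\le c$. Define
$$f_1=(1-q)f_0+q\,\Phi_m(\cdot-2),\qquad\xi=q'\,\Psi_m(\cdot+2).$$
Because $f_0*\Psi_m=0$,
$$h:=f_1*\xi=c^2m^{-\beta}(\Phi*\Psi)(m\,\cdot),$$
and $h$ is admissible. The peak vanishes on $[-1,1]$ and has Sobolev norm $O(c)$. Hence $f_1$ and $f_1+h$ belong to $\mathcal F(\beta,\delta)$. In the setting of Theorem 3.4(ii), $f_1$ also belongs to $\mathcal F(\beta',\delta)$.

For the errors, take
$$g_0=(1-p)\sum_{k\ge0}p^kG(\cdot+2k),\qquad g_1=g_0+g_0*\xi.$$
We have $g_0(\cdot+2)\le g_0/p$. Thus (10) gives
$$|g_1-g_0|\lesssim q'\frac{m^{1-\gamma}}{w(m)}g_0,\qquad\|g_1-g_0\|_1\lesssim q'm^{-\gamma}.$$
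In particular $|g_1-g_0|\le g_0/2$, so $g_1$ is a density. Both densities satisfy (A2), since $|g_0^*|/G^*\in[\frac{1-p}{1+p},1]$ and $|\xi^*|\le p$.

The pairs $(f_1,g_1)$ and $(f_1+h,g_0)$ give the same $f_Y$. Let $P_0$ and $P_1$ be the respective laws of the data. Then
$$\log H\le M\int\frac{(g_1-g_0)^2}{g_1}\lesssim\frac{Mq'^2m^{1-2\gamma}}{w(m)}\lesssim\frac M{m^{2(\beta+\gamma-\delta)}w(m)}.\tag{12}$$

If $\delta\le\bar\gamma$, take $m=(M/\ell_M)^{1/(2\beta+2\bar\gamma-2\delta)}$. Then $H\lesssim1$, and (11) gives a risk of order at least $m^{-2\beta}$. If $\delta>\bar\gamma$, take $m=1$ and replace $q'$ by $cM^{-1/2}$. Then $H\lesssim1$ and $h(0)\asymp M^{-1/2}$. This proves the third term in both cases.

For Theorem 3.4(ii), take $m=(M/(c_1\log M))^{1/(2\beta+2\gamma-2\delta)}$. By (12), $H\le M^{(\alpha'-\alpha)/2}$ if $c_1$ is small. The assumption $R_0\le M^{-\alpha'}$ then gives $HR_0=o(m^{-2\beta})$. By (11),
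$$R_1\gtrsim m^{-2\beta}\asymp(\log M/M)^\alpha.$$

### 6.4. The logarithmic term

If $\beta>\delta$, this term is dominated by the third one. So assume $0\le\delta-\beta<\min(\gamma,1/2)$. We use two priors with matching moments, a method from [14, 3].

Choose $\tau,\nu>0$ such that $\delta-\beta+3\nu\le\tau$ and $\tau+2\nu\le\min(\gamma,1/2)$. With $c_1>0$ to be chosen, put
$$m=\Big(\frac M{c_1\log M}\Big)^{1/(2\gamma)},\qquad N=\lceil m^{2\tau}\rceil,\qquad u_k=m+2k\quad(1\le k\le N).$$
For large $M$, $2N+1\le m$. Define real functions $h_k$ and $e_k$ by
$$h_k^*(u)=G^*(u)\big(K^*(u-u_k)+K^*(u+u_k)\big),\qquad e_k(y)=K(y/2)\cos(u_ky).$$
Their spectra lie in $\{m\le|u|\le2m\}$. We have $|e_k|\lesssim\langle y\rangle^{-3}$ and, by integration by parts, $|h_k|\lesssim m^{-\gamma}\langle y\rangle^{-3}$.

For $s\in\{-1,1\}^N$, $\theta\in[-p,p]^N$ and an amplitude $A$ fixed below, let
$$g_\theta=G+\sum_k\theta_kh_k,\qquad f_{s,\theta}=f_0+A\sum_k\frac{s_k}{1+\theta_k}e_k.$$
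The transform $g_\theta^*$ obeys the bounds in (A2). It equals $(1+\theta_k)G^*$ on the support of $e_k^*$, and $G^*$ on the support of $f_0^*$. Hence
$$f_{s,\theta}*g_\theta=\Big(f_0+A\sum_ks_ke_k\Big)*G\quad\text{does not depend on }\theta.\tag{13}$$

**The priors.** Let $D$ be the largest even integer such that $(p/(2e))^D\ge m^{-\nu}$. Then $D\asymp\log m$. Let $r_1,\dots,r_D$ be independent uniform signs. Let $\mu_\pm$ be the law of $p(r_1+\dots+r_D)/D$ given $r_1\cdots r_D=\pm1$. For a smooth function $t$, the mean value formula for finite differences gives
$$\frac12\int t\,d(\mu_+-\mu_-)=(p/D)^D\,t^{(D)}(z)\quad\text{for some }|z|\le p.$$
So $\mu_+$ and $\mu_-$ have the same moments of order less than $D$. Both are centred, since their sum is symmetric. Using $D!\ge(D/e)^D$, we also get
$$\lambda:=\frac12\int\frac{d(\mu_+-\mu_-)(z)}{1+z}\ge\frac12\Big(\frac p{2e}\Big)^D\ge\frac12m^{-\nu}.$$
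Set $A=cm^{-\beta}/(N\lambda)$. Then $A\sqrt N\le2cm^{-\delta-2\nu}$.

Under the prior $\Pi_\pm$, the pairs $(s_k,\theta_k)$ are independent, $s_k$ is a uniform sign, and $\theta_k$ has law $\mu_{\pm s_k}$ given $s_k$. Thus $s_k/(1+\theta_k)$ has mean $\pm\lambda$.

**The priors concentrate on the class.** Let $Z_k$ be independent, centred and bounded by a constant. Let $t_k=e_k$ for all $k$, or $t_k=m^\gamma h_k$ for all $k$. Then
$$\mathbb P\Big(\sup_y\langle y\rangle^2\Big|\sum_kZ_kt_k(y)\Big|>\sqrt N\,m^\nu\Big)=O(m^{-2}).\tag{14}$$
Indeed, $\langle y\rangle^2\sum_kZ_kt_k(y)$ is $O(1)$ for $|y|\ge m$. Its derivative is $O(Nm)=O(m^2)$, by Bernstein's inequality. Up to $O(1)$, the supremum is therefore a maximum over $O(m^3)$ grid points. Hoeffding's inequality bounds the probability in (14) by $Cm^3\exp(-c'm^{2\nu})$, for some $c'>0$.

By (14), with $\Pi_\pm$-probability tending to $1$, we have $|g_\theta-G|\lesssim m^{-\nu}G$ and
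$$\Big|f_{s,\theta}-f_0\mp A\lambda\sum_ke_k\Big|\le2cm^{-\delta-\nu}\langle y\rangle^{-2}=o(m^{-\beta})\langle y\rangle^{-2}.$$
The function $A\lambda\sum_ke_k$ is bounded by $cm^{-\beta}|K(y/2)|$, and it equals $cK(0)m^{-\beta}>0$ at $0$. The $e_k^*$ have disjoint supports, so $\|f_{s,\theta}-f_0\|_{H^\delta}\lesssim A\sqrt Nm^\delta\to0$. On this event, therefore, $f_{s,\theta}-f_0$ is admissible and
$$(f_{s,\theta},g_\theta)\in\mathcal P(\beta,\delta,\gamma),\qquad\pm(f_{s,\theta}(0)-f_0(0))\ge\tfrac12cK(0)m^{-\beta}.\tag{15}$$

**The two mixtures are close.** If $g_\theta$ or the function in (13) is not nonnegative, draw the corresponding sample from $G$ instead. This changes nothing on the event (15).

The vector $s$ has the same law under both priors. Given $s$, the $Y$-sample has the same law under both, and it is independent of the noise sample. It thus suffices to bound, uniformly in $s$, the total variation distance between the two mixture laws of the noise sample.

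Replace $\mu_{s_k}$ by $\mu_{-s_k}$ one coordinate at a time. At step $k$, condition on the other coordinates, which are independent and centred. By (14), outside an event of probability $O(m^{-2})$,
$$\bar g:=G+\sum_{j\ne k}\theta_jh_j\ge G/2.$$
In that case $\bar g+\theta_kh_k$ is a density for all $|\theta_k|\le p$, and $\chi:=\int h_k^2/\bar g\lesssim m^{-2\gamma}$. The likelihood ratio with respect to $\bar g^{\otimes M}$ is
$$\prod_{i=1}^M\Big(1+\theta_k\frac{h_k}{\bar g}(\varepsilon_{-i})\Big)=\sum_{j=0}^M\theta_k^jE_j.$$
Here $E_j$ is the $j$th elementary symmetric polynomial in the variables $(h_k/\bar g)(\varepsilon_{-i})$. Under $\bar g^{\otimes M}$ these are independent and centred, so $\mathbb EE_j^2=\binom Mj\chi^j$.

The terms with $j<D$ have the same average under $\mu_+$ and $\mu_-$. The conditional total variation distance at this step is therefore at most
$$\sum_{j\ge D}\Big(\binom Mj\chi^j\Big)^{1/2}\le\sum_{j\ge D}\Big(\frac{eM\chi}D\Big)^{j/2}.$$
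For large $M$, $eM\chi/D\le Cc_1$ and $D\ge c'\log m$, where $C$ and $c'$ do not depend on $c_1$. For $c_1$ small, the sum is $O(m^{-2})$. Summing over the $N$ steps gives a total distance $O(Nm^{-2})=o(1)$.

Finally, let $T$ have maximal risk $R$. Test $\Pi_+$ against $\Pi_-$ with the sign of $T-f_0(0)$. The two error probabilities sum to at least $1-o(1)$. By (15) and Markov's inequality, they sum to at most $CRm^{2\beta}+o(1)$. Hence
$$R\gtrsim m^{-2\beta}\asymp(\log M/M)^{\beta/\gamma}.$$

Every error density at which we have evaluated a risk is bounded by $2G$ or by $2g_0$. Both $G$ and $g_0$ have a moment of order $1/2$. All the bounds of this section therefore hold on $\mathcal P_\Lambda$ for $\Lambda$ large enough. ∎

## 7. Proof of Theorem 3.4(i)

Let $b_0=f_1(x)$ and $b_j=f_{2^j}(x)-f_{2^{j-1}}(x)$, with $f_m$ as in (2). By (9), $f(x)=\sum_jb_j$ and $|b_j|\lesssim2^{-j\beta}$. We can write
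$$b_j=\int\lambda_jf^*,\qquad\hat b_j=\int\lambda_j\hat f_Y^*/\tilde\varphi,\qquad\text{with }|\lambda_j|\le\mathbf 1_{\mathcal D_j}.$$
Define $\omega_j,\Delta_j,Q_j$ as in Section 2, with $\varphi$ in place of $\hat\varphi$. Note that $Q_j$ still depends on the $Y$-sample. Under (A2) with $\gamma>1$,
$$\omega_j\asymp1,\qquad2^{j+1}\le\Delta_j\asymp2^{j(2\gamma+1)},\qquad Q_j\lesssim\Delta_j^2.$$
Put
$$t_j'^2=\frac{\omega_j\Delta_j\log\Delta_j}n,\qquad t_j''^2=\frac{\omega_jQ_j\log\Delta_j}M,\qquad t_j^2=t_j'^2+t_j''^2.$$

**A good event.** Let $\Omega$ be the event that $|\varphi(u)||S_i(u)-1|\le\eta_M/4$ for all $i\le M$ and all $|u|\le2\sqrt M$.

Apply (6) with $z=\eta_M/8$ on a grid of mesh $M^{-10}$. The total failure probability is $O(M^{11-\kappa/256})$. Between grid points, use $|e^{iuy}-e^{ivy}|\le\sqrt{2|u-v||y|}$. By Markov's inequality, $M^{-1}\sum_i|\varepsilon_{-i}|^{1/2}\le M^4$ outside an event of probability at most $\Lambda M^{-4}$. The variation between grid points is then $O(1/M)$.

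Hence $\mathbb P(\Omega^c)\lesssim M^{-4}$ for $\kappa\ge3840$. Since $|\check f(x)|\le4M$ and $f(x)\lesssim1$, the event $\Omega^c$ contributes $O(M^{-2})$ to the risk.

Define deterministic sets $J^-$ and $J^+$ like $\hat J$, with $\varphi$ in place of $\hat\varphi$ and with levels $2\eta_M$ and $\eta_M/2$ respectively. On $\Omega$ we have $J^-\subset\hat J\subset J^+$. On $\Omega$, for $j\in J^+$ and $|u|\le2^{j+1}$, we also have $u\in U$, $I_M(u)=1$ and $1/2\le|\hat\varphi/\varphi|\le3/2$. As $\Delta_j,\hat\Delta_j\ge2$, the ratio $\hat t_j/(\sqrt\kappa\,t_j)$ then lies between two positive numerical constants. Moreover, by (7),
$$\hat b_j-b_j=Z_j'+Z_j''\quad\text{on }\Omega,\qquad Z_j'=\int\lambda_j\frac{\hat f_Y^*-f_Y^*}\varphi,\quad Z_j''=\int\lambda_j\frac{\hat f_Y^*}\varphi W.$$

**Deviations.** Let $j\in J^+$. The variable $Z_j'$ is a sum of independent centred terms. Their total variance is at most $\omega_j\Delta_j/n$, and each is bounded by $2\sqrt{2^{j+1}\Delta_j}/n$. Conditionally on the $Y$-sample, Lemma 4.1(b) applies to $Z_j''$ with
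$$V\le\omega_jQ_j/M,\qquad B\lesssim\sqrt{2^jQ_j}/M.$$
Use Freedman's inequality and Lemma 4.1(b) with $t=z\log\Delta_j$, where $z\ge5$. Since $4^j\le n\wedge M$, the ratio $2^j\log\Delta_j/(n\wedge M)$ tends to $0$ uniformly in $j$. So for large $n\wedge M$, the terms linear in $t$ are at most $zt_j'$ and $zt_j''$ respectively. There is thus a numerical constant $C_1$ such that
$$\mathbb P(|Z_j'|>C_1zt_j')\le4\Delta_j^{-z},\qquad\mathbb P(|Z_j''|>C_1zt_j''\mid Y_1,\dots,Y_n)\le4\Delta_j^{-z}.$$
Integrating over $z\ge5$, and using $t_j^2\lesssim\Delta_j^3(1/n+1/M)$, we get
$$\mathbb E\big(|Z_j'+Z_j''|-10C_1t_j\big)_+^2\lesssim\Delta_j^{-5}\,\mathbb Et_j^2\lesssim4^{-j}\Big(\frac1n+\frac1M\Big).\tag{16}$$
Choose the numerical constant $\kappa_0\ge3840$ so that $\hat t_j\ge10C_1t_j$ on $\Omega$.

**Summation.** For real $b,\hat b$ and $t\ge0$,
$$\big|\operatorname{sign}(\hat b)(|\hat b|-t)_+-b\big|\le\min(|b|,2t)+(|\hat b-b|-t)_+.$$
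This is immediate when $|\hat b-b|\le t$. The general case follows because soft thresholding is $1$-Lipschitz. Hence, on $\Omega$,
$$|\check f(x)-f(x)|\lesssim\sum_{j\notin J^-}|b_j|+\sum_{j\in J^+}\min(|b_j|,t_j)+\sum_{j\in J^+}\big(|Z_j'+Z_j''|-10C_1t_j\big)_+.$$
If $j\notin J^-$, then $2^j\gtrsim\min(\sqrt n,(M/\log M)^{1/(2\gamma)})$. The square of the first sum is therefore $O(n^{-\beta}+(\log M/M)^{\beta/\gamma})$. By (16), the third sum has second moment $O(1/n+1/M)$. Both are within the claimed bound.

For the second sum, let $c_j^2=\int_{\mathcal D_j}|f^*|^2\langle u\rangle^{2\delta}du$, so that $\sum_jc_j^2\le3l$. We have $\mathbb E|\hat f_Y^*|^2\le|f_Y^*|^2+1/n$, and $M|\varphi|^2\ge1$ on $\mathcal D_j$ for $j\in J^+$. Hence
$$\mathbb Et_j^2\lesssim(j+1)\Big(\frac{2^{j(2\gamma+1)}}n+\frac{c_j^2\,4^{j(\gamma-\delta)}}M\Big).$$
By Minkowski's inequality, the norm of the second sum is at most a constant times
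$$\sum_{j\in J^+}\min\Big(2^{-j\beta},\sqrt{\tfrac{j+1}n}\,2^{j(\gamma+1/2)}\Big)+\sum_{j\in J^+}\min\Big(2^{-j\beta},c_j\sqrt{\tfrac{j+1}M}\,2^{j(\gamma-\delta)}\Big).$$
On $J^+$, $j+1\lesssim\log(n\wedge M)$. For $a>0$, splitting the series where the two bounds cross gives
$$\sum_{j\ge0}\min(2^{-j\beta},\sqrt z\,2^{ja})\lesssim z^{\beta/(2\beta+2a)}.$$
This bounds the first series by $C(\log n/n)^{\beta/(2\beta+2\gamma+1)}$. It bounds the second by $C\sqrt{r_M}$ when $\delta<\gamma$. When $\delta>\gamma$, the second series is $O(M^{-1/2})$ by direct summation. When $\delta=\gamma$, it is $O(M^{-1/2}\log M)$ by the Cauchy–Schwarz inequality. ∎
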